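# Finding One Face of an Integer Polyhedron

Claude

*Autonomous unpublished manuscript*

In [8] Gomory examined what is left of the integer program

$$\text{maximize } cx,\qquad Ax=b,\quad x\ge 0,\quad x \text{ integer},\tag{1}$$

with $A$ and $b$ integer, when the sign conditions on the variables of a basis $B$ are removed. What is left is the equation

$$\sum_{j=1}^n g_jt_j=g_0\tag{2}$$

in nonnegative integers $t_j$, the nonbasic variables. It holds in the finite abelian group $G$ of integer vectors modulo the columns of $B$. The *columns* $g_1,\dots,g_n$ are the images of the nonbasic columns of $A$, and $g_0$ is the image of $b$. The convex hull $P$ of the solutions is the corner polyhedron [9], and minimizing a nonnegative linear function over $P$ is the *group problem* [7].

By a *face* we mean a facet of $P$ other than one of the form $t_j\ge0$. It is an inequality $\pi t\ge1$ that is tight at $n$ linearly independent solutions, with $\pi$ in

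$$\Pi=\{\pi\ge0:\ \pi t\ge1\text{ for all solutions } t\text{ of (2)}\}.\tag{3}$$

The faces are the vertices of $\Pi$ [8, Theorem 1], and each of them cuts off the basic solution $t=0$.

Two passages in [8] concern obtaining a single face. The fourth remark says that one can be had for about the cost of a group problem, which is proportional to the order of $G$. Theorem 2 gives one for almost nothing when the data pass a certain test, as they always do in a direct sum of groups of order 2. This suggests a question: *how hard is it to find one face, when any face will do?* The corresponding question for vertices is easy, since the lexicographically least solution of (2) can be computed in polynomial time.

We show that finding a face is NP-hard. Under the strong exponential time hypothesis, no algorithm for general groups can lower the exponent of the group order in Gomory's bound. The problem is polynomial, however, for groups of bounded exponent, and the hard cases are rare. For each fixed $\varepsilon>0$, one polynomial algorithm handles all but a fraction $\varepsilon$ of the data in every group. In groups of prime exponent with uniformly random columns, a face can always be found, in expected polynomial time. We also determine the limiting probability that Gomory's test succeeds in a group of prime order.

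The closest earlier work concerns the 0–1 knapsack polytope, where Zemel [16] showed that a facet can be found in polynomial time. The known hardness results concern recognizing a given facet [13], [3], or computing a prescribed lifting [4]. They leave open the possibility that some other facet is easy to produce. Conforti and Wolsey [5] obtain a facet from one linear program, but they start from a linear description of the polyhedron. The explicit families in [9] are faces when all group elements occur as columns, and they need not remain faces when columns are deleted. I know of no earlier treatment of the present question, in the worst case or on average.

Throughout, $G$ is given as a direct sum of cyclic groups, with numbers in binary. Its order is $D$, its exponent is $E$, and $L=n+\log_2D$. Subgroups, quotients and membership can be computed in time $L^{O(1)}$ from the Hermite and Smith normal forms [14]. A face exists exactly when $g_0$ is a nonzero element of the subgroup generated by the columns. This is checked first, and "finding a face" includes reporting that there is none. All algorithms are deterministic, and $\mathbf e_j$ denotes a unit vector.

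Nothing is lost by working with (2) in place of (1). We may replace $G$ by the subgroup that the columns generate. Then (2) arises from $A=(B,I)$, where $B$ is a basis of the lattice of integer relations among the columns.

**THEOREM 1.** (a) *Finding a face is NP-hard when $G$ is cyclic. It is also NP-hard when $G$ is a direct sum of groups of order 2 and one cyclic group of order at most $2n+4$.*

(b) *If for some $\varepsilon>0$ a face can be found in time $D^{1-\varepsilon}L^{O(1)}$ in all groups, then the strong exponential time hypothesis is false.*

*Proof.* Let $a_0,\dots,a_n$ lie in a finite abelian group $\Gamma$, and let $\ell_1,\dots,\ell_n,k$ be positive integers. We construct a polyhedron any one of whose faces tells us whether

$$\sum_j a_jt_j=a_0,\qquad \ell t=k\tag{4}$$

has a solution in nonnegative integers. Let $K>2k$ be a common multiple of the numbers $\ell_j\operatorname{ord}(a_j)$, and put

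$$G=(\Gamma\oplus\mathbb Z)/\langle(a_0,\,k-K)\rangle,\qquad g_j=(a_j,\ell_j),\qquad g_0=(0,K).\tag{5}$$

Then $D=(K-k)|\Gamma|$. A nonnegative integer vector $t$ solves (2) exactly when, for some integer $y$,

$$\sum_j a_jt_j=ya_0,\qquad \ell t=K-y(K-k).$$

Since $K>2k$ and $\ell t\ge0$, we have $y\le1$. The solutions with $y=1$ are those of (4). The solutions with $y\le0$ satisfy $\ell t\ge K$, and they include all the points $(K/\ell_j)\mathbf e_j$. In particular (2) is solvable and $t=0$ is not a solution, so a face exists.

If (4) has no solution, then $P=\{t\ge0:\ell t\ge K\}$, and $\ell t\ge K$ is the only face. If (4) has a solution, that inequality is not valid. Thus any face decides (4).

For the first assertion of (a), take $\Gamma=0$ and $K=3k\prod\ell_j$. Then $G$ is cyclic, and (4) is the integer knapsack equation, which is NP-complete [14, Chapter 18].

For the second, divide the $M$ clauses of a 3-SAT formula into $k$ nonempty blocks of at most $\lceil M/k\rceil$ clauses. Let $\Gamma=\mathbb Z_2^r$ have one coordinate for each block, and one for each pair of blocks together with a variable that they share. For each block, and each assignment to its variables that satisfies it, form an element $a_j$. It has 1 in the coordinate of that block, the assigned values in the shared-variable coordinates involving that block, and 0 elsewhere. Let $a_0$ be 1 on the block coordinates and 0 elsewhere, and let all $\ell_j=1$.

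A solution of (4) uses an odd number of elements from each of the $k$ blocks, and hence exactly one. The other coordinates force the chosen assignments to agree. So (4) is solvable exactly when the formula is satisfiable. Taking $K=2k+2$, and making $a_0$ part of a basis of $\Gamma$, we get

$$G\cong\mathbb Z_2^{\,r-1}\oplus\mathbb Z_{2k+4},\qquad n\le k\,8^{\lceil M/k\rceil}.\tag{6}$$

The choice $k=M$, for which $n\ge k$, finishes (a).

For (b) we use a theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Under the strong exponential time hypothesis, for each $\varepsilon'>0$ there is a $\delta>0$ such that subset sum with $N$ numbers and target $S$ cannot be solved in time $O(2^{\delta N}S^{1-\varepsilon'})$.

Suppose the algorithm in (b) exists, with $\varepsilon<1$. Take an instance of subset sum, whose numbers we may assume to be at most $S$. Fix integers $r\ge1/\varepsilon$ and $s\ge 1$. Write each number with $r$ digits in base $\beta=\lfloor S^{1/r}\rfloor+1$, and put $W=N\beta$. Divide the numbers into $k=\lceil N/s\rceil$ blocks of at most $s$ numbers.

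Let $\Gamma=\mathbb Z_2^k\oplus\mathbb Z_W^r$. For each block and each subset of it, form an element $a_j$ consisting of the unit vector of the block and the sum of the digit vectors of the subset. Let all $\ell_j=1$. Let $a_0=(1,\dots,1;d)$, where $d\in\{0,\dots,W-1\}^r$ satisfies $\sum_{i=0}^{r-1} d_i\beta^i=S$. There are at most $N^r$ such $d$, since each $d_i$ is determined modulo $\beta$ by its predecessors.

Again a solution of (4) takes one element from each block, and no digit sum reaches $W$. So the instance is solvable exactly when (4) is solvable for some $d$. With $K=4W$ we have $D\le2^{k+2}W^{r+1}$. Since $(1+1/r)(1-\varepsilon)\le1-\varepsilon^2$, the instance is decided in time

$$2^{N/s}\,S^{1-\varepsilon^2}(N+\log S)^{O(1)}.$$

For large $s$ this contradicts the quoted theorem with $\varepsilon'=\varepsilon^2/2$. ∎

The algorithms below rest on three remarks. The first is the row-generating method of [8] in polynomial form. The other two are elementary kinds of lifting.

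*First.* In (3) it is enough to use solutions with all $t_j<D$, and a violated inequality can be found by solving a group problem. By the equivalence of separation and optimization [10, Theorem 6.4.9], the lexicographically least point of $\Pi$, which is a vertex, can be found with polynomially many such steps. We may also require the vertex to be tight at a given list of solutions, provided that some point of $\Pi$ is.

A group problem can be solved in time $DL^{O(1)}$ as a shortest path problem. With $s$ columns it can also be solved in time $s^{O(s)}L^{O(1)}$ by Kannan's algorithm [12], since its solutions are the nonnegative points of a translated lattice of rank $s$. The same two bounds therefore hold for finding a face.

*Second.* Let $H$ be generated by some of the columns, with $g_0\notin H$. Discard these columns and pass to $G/H$. A face of the new problem, extended by zeros, is a face of $P$. Validity is clear. Each tight solution in $G/H$ extends to a tight solution in $G$, and adding $D\mathbf e_j$ for a discarded $j$ preserves tightness, so the tight solutions span $\mathbb R^n$.

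We may choose $H$ *greedily*, scanning the columns in order and discarding each one that leaves $g_0$ outside $H$. Every retained column then satisfies $T_jg_j=g_0$ in $G/H$ for some $1\le T_j<E$.

*Third.* Let $J$ be a set of columns, called the *core*. Suppose that for each $j\notin J$ there are nonnegative integer vectors $u^j\le v^j$, supported on $J$, such that $\sum_ig_iu^j_i=g_j$ and $v^j$ solves (2). Let $\pi$ be a face of the problem restricted to $J$ that is tight at every $v^j$. Then $\pi_j=\pi u^j$ extends it to a face of $P$. Validity follows by substituting $u^j$ for $\mathbf e_j$, and the solutions $v^j-u^j+\mathbf e_j$ supply the missing independent tight points. We say that the columns outside $J$ are *absorbed*.

Theorem 2 of [8] is the case in which the second remark is followed by the third with a core of one column. Its corollary on groups of exponent 2 has the following extension.

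**THEOREM 2.** *A face can be found in time $(n+1)^EL^{O(1)}$, and in time $EL^{O(1)}$ if $E$ is prime. Unless the exponential time hypothesis is false, no algorithm for all groups takes time $F(E)L^{o(E)}$, for any function $F$.*

*Proof.* Choose $H$ greedily. To separate a point $\pi$ from $\Pi$, first test the inequalities $T_j\pi_j\ge1$. If they hold, then all $\pi_j>1/E$. Any violating solution therefore has $\sum t_j<E$, and there are at most $(n+1)^E$ vectors to try.

If $E$ is prime, every retained column lies in the subgroup of $G/H$ generated by $g_0$. This subgroup has order $E$, and the first remark applies.

Finally, the group in (6) has exponent $2k+4$. With $k$ a large constant, an algorithm taking time $F(E)L^{o(E)}$ would decide 3-SAT in time $O(2^{\delta M})$ for any prescribed $\delta>0$. By the sparsification lemma [11], this contradicts the exponential time hypothesis. ∎

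We turn to typical data, beginning with the test of [8, Theorem 2]. In a group of prime order $p$, each nonzero column $g_k$ is a basis. Write $g_j=\gamma_jg_k$ with $0\le\gamma_j<p$, for $j=0,\dots,n$. The column $g_k$ *passes* if $\gamma_j\le\gamma_0$ for all $j$, and in that case $\sum_{j\ge1}\gamma_jt_j\ge\gamma_0$ is a face.

**THEOREM 3.** *Let $G=\mathbb Z_p$ with $p$ prime, let $g_0\ne0$, and let the columns be independent and uniform on the nonzero elements. If $n\to\infty$ and $n/p\to0$, the number of columns that pass converges in distribution to a Poisson variable of mean 1. In particular, the test yields a face with probability tending to $1-1/e$.*

*Proof.* Define $b_k\in\{1,\dots,p-1\}$ by $b_kg_k=-g_0$. The $b_k$ are independent and uniform. Column $k$ passes exactly when no column lies in

$$F_k=\{ag_0/b_k:\ 1\le a<b_k\}.$$

Let $p_r$ be the probability that the first $r$ columns pass. By the method of factorial moments, it is enough to show that $n^rp_r\to1$ for each fixed $r$. We have

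$$n^rp_r=\Big(\frac n{p-1}\Big)^r\sum_{b_1,\dots,b_r}I(b)\Big(1-\frac{|F_1\cup\dots\cup F_r|}{p-1}\Big)^{n-r},\tag{7}$$

where $I(b)$ is 1 if none of $g_1,\dots,g_r$ lies in the union, and 0 otherwise. This is a Riemann sum in the variables $x_k=n(b_k-1)/(p-1)$, with mesh tending to zero. For $n\ge2r$ its terms are at most $\exp(-\tfrac12\max x_k)$.

Fix $\lambda>0$ and put $Y=\lfloor\lambda p/n\rfloor$. We claim that $|F_k\cap F_l|=o(Y)$ and $g_l\notin F_k$ for all but $o(Y^2)$ pairs $b_k,b_l\le Y$. Given the claim, the terms of (7) in a bounded box are $\exp(-\sum x_k)+o(1)$, apart from a vanishing fraction. Hence (7) tends to the integral of $\exp(-\sum x_k)$ over $\mathbb R_+^r$, which is 1.

To prove the claim, let $N(\rho)\le Y$ count the pairs $1\le a,a'\le Y$ with $a\equiv\rho a'\pmod p$. These are points of a lattice of determinant $p$. If they are not collinear, triangulating them gives $N(\rho)\le2+2Y^2/p=o(Y)$. So for fixed $\eta>0$ and large $n$, the inequality $N(\rho)>\eta Y$ forces them to be collinear. Two of them then differ by a nonzero vector with entries at most $2/\eta$ in absolute value, and this vector determines $\rho$. Hence $N(\rho)\le\eta Y$ for all but $O(\eta^{-2})$ values of $\rho$.

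Now $|F_k\cap F_l|\le N(b_k/b_l)$, and the exceptional ratios account for $O(\eta^{-2}Y)$ pairs. Also, $g_l\in F_k$ puts the ratio $b_k/b_l$ in $\{-1,\dots,-Y\}$, which accounts for at most $\eta Y^2+O(\eta^{-2}Y)$ pairs. Since $\eta$ is arbitrary and $Y\to\infty$, the claim follows. ∎

The test thus fails on a fixed proportion of the data. The next theorem rests on the fact that some column usually comes close to passing, so that a core of bounded size absorbs the others. After a suitable quotient is taken, this is true in every group.

**THEOREM 4.** *For each $\varepsilon>0$ there is an algorithm, running in time $c(\varepsilon)L^{O(1)}$ with an absolute exponent, that either finds a face or gives up. For every finite abelian group $G$ and every $n$, it gives up on at most a fraction $\varepsilon$ of the data $(g_0,\dots,g_n)\in G^{n+1}$.*

*Proof.* Take $g_0,\dots,g_n$ independent and uniform. We use constants $K,\eta,\lambda,\mu,\nu,m_0$, which will be chosen in that order and depend only on $\varepsilon$. All but $\eta$ are large. If $D\le K$, use the first remark.

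Otherwise let $Q_i=G/\langle g_1,\dots,g_i\rangle$. Let $\sigma\le n$ be the last index with $|Q_\sigma|>K$, and put $Q=Q_\sigma$. Give up if $g_0=0$ in $Q$; this has probability less than $1/K$. If $g_0\ne0$ in $Q$ and $\sigma=n$, then (2) has no solution. If $\sigma<n$, pass to $Q$ by the second remark. Given $g_1,\dots,g_{\sigma+1}$, the element $g_0$ and the last $m=n-\sigma-1$ columns are independent and uniform in $Q$. If $m\le m_0$ or $|Q|\le m^5$, the first remark finishes the work. Assume from now on that neither holds.

Call an element of $Q_i$ *large* if it generates a subgroup of index at most $K$, and let $\rho_i$ be the proportion of large elements. For $i<n$, we have $\sigma=i$ exactly when $|Q_i|>K$ and $g_{i+1}$ is large in $Q_i$. Hence

$$\Pr(\sigma<n,\ \rho_\sigma<\eta)\le\eta\;\mathbb E\,\#\{i:\ Q_i\ne0,\ \rho_i>0\}.$$

At the first $i$ with $\rho_i>0$, the group $Q_i$ has a set of $r=1+\lfloor\log_2K\rfloor$ generators. It therefore has fewer than $q^r$ subgroups of any prime index $q$, and $s$ further columns fail to generate it with probability at most $\sum_qq^{r-s}$. The expectation above is thus at most $r+2+\sum_q1/(q(q-1))\le r+3$. So we may assume $\rho_\sigma\ge\eta$, at a cost in probability of $\eta(\log_2K+4)$.

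For each large $g_k$ among the last $m$ columns, consider the characters $\chi:Q\to\mathbb R/\mathbb Z$ with $\chi(g_k)=1/\operatorname{ord}(g_k)$. There are between 1 and $K$ of them, and each has a kernel of order at most $K$. Write $f(x)\in[0,1)$ for the value of $\chi(x)$. Call the pair $(k,\chi)$ *good* if

$$f(g_0)\ge1-\lambda/m.$$

The algorithm picks a good pair, and gives up if there is none.

To see that there usually is one, note that $Q$ has a character with kernel of order at most $K$. It therefore has at most $Kz^2$ elements of order at most $z$. So $\operatorname{ord}(g_0)>Km^2$, except with probability $K^3m^4/|Q|\le K^3/m_0$. Fix such a $g_0$.

Let $x$ be large and let $\chi$ be one of its characters. Then $\chi(g_0)$ has order $d>m^2$. As $u$ runs over the units modulo $|Q|$, the element $u^{-1}x$ runs uniformly over the generators of $\langle x\rangle$, and $u\chi$ is one of its characters. Meanwhile $u\chi(g_0)$ runs uniformly over the reduced fractions with denominator $d$.

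By inclusion and exclusion, at least $(\lambda/m)\varphi(d)-2^{\omega(d)}$ of these fractions lie in $[1-\lambda/m,1)$. Here $\varphi$ is Euler's function and $\omega(d)$ is the number of primes dividing $d$. For large $d$ we have $2^{\omega(d)}\le\varphi(d)/\sqrt d$, so their proportion is at least $(\lambda-1)/m$. Each of the $m$ columns therefore belongs to a good pair with probability at least $\eta(\lambda-1)/m$, independently of the others. The probability that none does is at most $\exp(-\eta(\lambda-1))$.

Given a good pair, put $C=\langle g_k\rangle$. The algorithm proceeds if the following conditions hold, and otherwise gives up.

(i) Every coset of $C$ other than $C$ contains a column with $f\le\mu/m$.

(ii) At most $\nu$ of the last $m$ columns, apart from $g_k$, have $f>1-(\lambda+\mu)/m$.

The value of a character at a uniform element is uniform on a finite subgroup of $\mathbb R/\mathbb Z$. It therefore lies in $[1-\delta,1)$ with probability at most $\delta$. In particular, the expected number of good pairs is at most $K\lambda$. Whether $(k,\chi)$ is good depends only on $g_k$ and $g_0$, so the other $m-1$ columns remain independent and uniform. By Markov's inequality, (ii) fails for this pair with probability at most $(\lambda+\mu)/\nu$.

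On a coset of $C$, the values of $f$ are equally spaced at distance $1/|C|\le1/m$. A uniform column thus lies in a given coset and has $f\le\mu/m$ with probability at least $\mu/(2mK)$. So (i) fails with probability at most $K\exp(-\mu/4K)$. Altogether the probability of giving up is at most

$$\frac1K+\eta(\log_2K+4)+\frac{K^3}{m_0}+\exp(-\eta(\lambda-1))+K\lambda\Big(K\exp\Big(-\frac{\mu}{4K}\Big)+\frac{\lambda+\mu}\nu\Big).$$

Choosing the constants in the stated order, with $m_0\ge\lambda+\mu$, makes this less than $\varepsilon$.

It remains to produce a face when (i) and (ii) hold. Represent $C$ by 0, and represent each other coset by its column with the least value of $f$. The core consists of $g_k$, these representing columns, and all columns with $f>1-(\lambda+\mu)/m$. It has at most $K+\nu+1$ members.

Suppose $x\in Q$ has representative $y$ and $f(x)\ge f(y)$. Write $x=y+\gamma g_k$ with $0\le\gamma<|C|$. The numbers $f(x)-f(y)$ and $\gamma/|C|$ are congruent modulo 1, and both lie in $[0,1)$, so they are equal. Hence there is a nonnegative integer vector $w(x)$, supported on the core, with

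$$\sum_ig_iw_i(x)=x,\qquad\sum_if(g_i)w_i(x)=f(x).$$

This applies to every column, and by (i) to every $x$ with $f(x)\ge\mu/m$. In particular $w(g_0)$ solves the core problem.

A column $g_j$ outside the core has $f(g_0-g_j)=f(g_0)-f(g_j)\ge\mu/m$. We may therefore put

$$u^j=w(g_j),\qquad v^j=w(g_j)+w(g_0-g_j).$$

Gomory's fractional cut [6], $\sum f(g_i)t_i\ge f(g_0)$, is valid and is tight at every $v^j$. By the first remark we can find a face of the core problem that is tight at every $v^j$, in time $c(\varepsilon)L^{O(1)}$. The third remark extends it to all the columns. ∎

Theorem 4 does not owe its success to unsolvable data. If $n$ exceeds the least number of generators of $G$, random columns generate $G$ with probability at least $\prod_{i\ge2}\zeta(i)^{-1}>0.43$. The theorem then holds also among the data whose columns generate $G$, with $3\varepsilon$ in place of $\varepsilon$.

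Finally, in groups of prime exponent there is no need to give up. The bound below is polynomial in the logarithm of the exponent, whereas that of Theorem 2 is linear in the exponent itself.

**THEOREM 5.** *For groups of prime exponent there is an algorithm that finds a face for all data. When the columns are independent and uniform in $G$, its expected running time is $L^{O(1)}$, uniformly in $G$ and $g_0$.*

*Proof.* Let the exponent be $p$, let $g_0\ne0$, and choose $H$ greedily. A column is retained exactly when it lies in $H+ag_0$, for the current $H$ and some $a\not\equiv0\pmod p$. The value of $a$ has no effect on later decisions. Given which columns are retained, these values are therefore independent and uniform. We are reduced to $G=\mathbb Z_p$ with independent uniform nonzero columns, whose number we again call $n$.

Let $h$ be a fixed positive integer power of $n$ such that Kannan's algorithm takes time $h^sL^{O(1)}$ on $s\le n$ columns. If $n$ is below a suitable constant, or if $p\le h^{15}$, use the first remark.

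Otherwise define $T_j\in\{1,\dots,p-1\}$ by $T_jg_j=g_0$, and choose $k$ with $T=T_k$ largest. Multiply (2) by $g_k^{-1}$. Column $k$ becomes 1, the right side becomes $T$, and column $j$ becomes an integer $\gamma_j\in[1,p-1]$ with $T_j\gamma_j\equiv T\pmod p$.

The core consists of column $k$ and the columns with $\gamma_j>T$. The others are absorbed, with $u^j=\gamma_j\mathbf e_k$ and $v^j=T\mathbf e_k$. We need a face of the core problem with $\pi_k=1/T$. One exists, because setting the other coefficients to 1 gives a valid inequality. By the first remark it is enough to solve the separation problem for points $\pi\ge0$ with $\pi_k=1/T$.

For a core column $j\ne k$, let $\tau_j$ be the least $t\ge1$ for which the residue of $t\gamma_j$ lies in $[T/2,T]$. Call $j$ *short* if $\tau_j\le h^2$, and *long* otherwise. Taking $\tau_j$ copies of column $j$ and completing with column $k$ gives a solution whose inequality implies $\pi_j\ge1/(2\tau_j)$. Test these inequalities for the short columns. If they hold, every violating solution has

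$$\sum_{j\text{ short}}t_j/\tau_j<2.$$

Enumerate these partial vectors. For each one, solve the remaining group problem on column $k$ and the long columns by Kannan's algorithm. For any $\theta>0$, the number of partial vectors is at most

$$\exp(2\theta)\prod_{j\text{ short}}\frac1{1-\exp(-\theta/\tau_j)}\le\exp(2\theta)\prod_{j\text{ short}}\Big(1+\frac{\tau_j}\theta\Big).$$

Take $\theta=\alpha\ln n$, where $\alpha$ is a large absolute constant. The whole computation then takes time $L^{O(1)}\prod_{j\ne k}w_j$, where $w_j$ is 1 for an absorbed column, $1+\tau_j/\theta$ for a short one, and $h$ for a long one.

Now fix $k$ and $g_k$, without assuming that $T_k$ is largest. The other $\gamma_j$ are independent and uniform. Let $\mathcal A_j$ be the event $T_j\le T$, and write $\mathbb E[X;\mathcal A]$ for the expectation of $X$ times the indicator of $\mathcal A$. We shall prove

$$\mathbb E[w_j;\mathcal A_j]\le1+O(1/n).\tag{8}$$

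Multiplying over $j\ne k$, averaging over $g_k$ and summing over $k$ then proves the theorem.

Put $\delta=1-T/(p-1)$, so that $\Pr(\gamma_j>T)=\delta$ and $\Pr(\mathcal A_j)=1-\delta$. Since $w_j\le2h^2$, (8) is immediate if $1-\delta\le1/(2h^2)$. Otherwise we claim that, for every integer $s\ge1$,

$$\Pr(\mathcal A_j,\ \gamma_j>T,\ \tau_j>s)\le\frac{96\,\delta}s+O(h^2p^{-1/3}).\tag{9}$$

Suppose first that $T\ge2p/3$. Write $b=p-T\le T/2$ and $\gamma_j=p-a$ with $1\le a<b$. For $t=\lceil b/a\rceil$, the residue of $t\gamma_j$ is $p-ta\in(T-b,T]$. So $\tau_j>s$ implies $as\le b-1$, which has probability at most $\delta/s$.

Suppose next that $T<2p/3$, so that $\delta\ge1/4$. Put $R=\lceil2p/T\rceil$, which satisfies $R\le3p/T\le12h^2<p$. Dirichlet's approximation theorem gives coprime integers $a,q$, with $1\le q\le R$, such that $y=q\gamma_j-ap$ satisfies $|y|\le p/R\le T/2$. Since $q<p$, we have $y\ne0$. We show that

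$$\tau_j\le2p/|y|.\tag{10}$$

If $y>0$, let $z$ be the largest multiple of $p/q$ not exceeding $T/2$. The integers $t\ge1$ with $tap/q\equiv z\pmod p$ form a progression of difference $q$ whose first term is at most $q$. For these $t$ we have $t\gamma_j\equiv z+ty/q$. The numbers $z+ty/q$ begin at or below $z+y$ and increase in steps of $y$. The first of them to reach $T/2$ is therefore at most $T/2+y\le T$. For that term $ty/q<p/q+y$, so $t<p/y+q\le2p/y$. If $y<0$, descend in the same way from the least multiple of $p/q$ that is at least $T$. This proves (10).

On the event in (9), there are thus integers $q,y$ with

$$1\le q\le R,\qquad0<|y|<\min(2p/s,\,p/2),\qquad yT_j\equiv qT\pmod p,\qquad1\le T_j\le T.$$

We use a standard consequence of Weil's bound for Kloosterman sums [15, Theorem 13]. For $a\not\equiv0$, the congruence $xx'\equiv a\pmod p$ has $XX'/p+O(p^{1/2+o(1)})$ solutions with $x$ and $x'$ in given intervals of lengths $X,X'<p$. Each $q$ therefore allows at most $4T/s+O(p^{2/3})$ values of $T_j$. Summing over $q\le R$ and dividing by $p-1$ gives $24/s+O(h^2p^{-1/3})$, which proves (9).

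Apply (9) for $1\le s<h^2$ to the short columns, and for $s=h^2$ to the long ones. This gives

$$\mathbb E[w_j-1;\mathcal A_j]\le\delta\Big(\frac{1+96(1+2\ln h)}\theta+\frac{96}h\Big)+O(h^4p^{-1/3}).$$

For large $\alpha$ and $n$, the factor multiplying $\delta$ is at most 1. The last term is $O(1/n)$ because $p>h^{15}$. Adding $\Pr(\mathcal A_j)=1-\delta$ yields (8). ∎

No comparable result is to be expected for the group problem itself. With unit costs and sufficiently many random columns, its solution gives a short relation among random group elements. For suitable groups $\mathbb Z_q^m$, Ajtai [2] showed that finding such relations is as hard as approximating certain lattice problems in the worst case.

Three questions are left open. The groups used for Theorem 1(b) need not be cyclic, and we do not know the best exponent of $D$ for cyclic groups. We do not know whether Theorem 5 extends to all groups when $g_0$ is also random. Nor do we know whether Theorem 4 remains true when the columns are arbitrary and only the right-hand side is random.
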